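# Optimal rates for improved surrogate models and for the corresponding density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract:** An imperfect simulation model of a technical system, evaluated $L$ times, is to be corrected by $n$ experiments with the real system. The model error consists of a part of size $\alpha$ with Sobolev smoothness $k>d/2$ and a remainder of size $\sigma$. Kohler and Krzyżak (2021) constructed a surrogate model with mean squared error of order $\sigma^2+\alpha^2(\log n/n)^{2k/(2k+d)}+(\log L/L)^{2k/(2k+d)}$. Under weaker assumptions we show that the minimax rate is $\sigma^2+\alpha^2/n+1/L$. One estimate without smoothing parameters attains it and is simultaneously optimal for all moments of the error of order between $d/k$ and $2$. From this we derive the minimax $L_1$ rate for estimating the density of the output, up to constants and jointly in the sample sizes and both model errors. Apart from bounded support, nothing is assumed about the input distribution.

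**MSC2020 subject classifications:** Primary 62G07; secondary 62C20, 62P30.

**Keywords and phrases:** Density estimation, imperfect models, $L_1$ error, minimax rate, surrogate models.

## 1. Introduction

Experiments with a technical system are usually expensive. A computer simulation is cheaper, but it deviates from the system and is often too slow for Monte Carlo methods. To quantify the uncertainty in the output, one therefore fits a fast surrogate to the simulation and corrects it by the few available experiments. This article determines how accurate such a procedure can be.

The discrepancy between simulation and reality was treated by Bayesian methods in Kennedy and O'Hagan (2001) and by nonparametric regression in Wong, Storlie and Lee (2017). For density estimates built on surrogates see Devroye, Felber and Kohler (2013), Bott, Felber and Kohler (2015) and, for exact models evaluated on a grid, Ditkowski, Fibich and Sagiv (2020). The work closest to ours is Kohler and Krzyżak (2021), who combined these two lines. Their method was carried over to neural networks by Götz, Kersting and Kohler (2021) and to estimated input distributions by Kersting and Kohler (2020). The recent minimax results of Zhou (2026) and Su, Zhou and Huang (2026) on correcting inaccurate predictions concern the regression function at a fixed noise level.

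We use the setting of Kohler and Krzyżak (2021). The pairs $(X,Y),(X_1,Y_1),\dots$ are i.i.d., where $X\in\mathbb R^d$ is the input of the system and $Y\in\mathbb R$ is its output. The simulation model is a function $m:\mathbb R^d\to\mathbb R$. For $2\le n\le L\le N$ we observe

$$
(X_i,Y_i)_{1\le i\le n},\qquad (X_i,m(X_i))_{n<i\le n+L},\qquad (X_i)_{n+L<i\le n+L+N}. \tag{1.1}
$$

Suppose that $Y$ differs from a function $m^*(X)$ by at most $\sigma$ in $L_2$, and that $m^*-m$ has size at most $\alpha$ in a Sobolev space of order $k>d/2$. Theorem 1 of Kohler and Krzyżak (2021) gives a surrogate $\bar m$ with

$$
\mathbf E|Y-\bar m(X)|^2\le c\max\left\{\sigma^2,\ \alpha^2\Big(\frac{\log n}{n}\Big)^{\frac{2k}{2k+d}},\ \Big(\frac{\log L}{L}\Big)^{\frac{2k}{2k+d}}\right\}. \tag{1.2}
$$

If the middle term dominates, $N$ is large and the density $g$ of $Y$ has smoothness $r\le1$, their Corollary 1 gives the $L_1$ rate

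$$
\epsilon_n^{r/(r+1)},\qquad\text{where }\epsilon_n=\alpha\,(\log n/n)^{k/(2k+d)}. \tag{1.3}
$$

We replace both bounds by minimax rates. The right-hand side of (1.2) becomes $c(\sigma^2+\alpha^2/n+1/L)$, and there is a corresponding sharp bound for every moment of order $p\in[d/k,2]$. The moments with $p<2$ lead to the optimal rate for the density. For example, if $d=k=2$, $r=1$, $\sigma=0$ and $\alpha=n^{-1/2}$, then (1.3) is $n^{-5/12}$ up to a logarithm, while the minimax rate is $n^{-3/4}$.

Some ingredients are known. For a single sample and squared loss, bounds of the type $\sigma^2+\alpha^2/n$ hold for kernel methods, see Zhang (2003) and Srebro, Sridharan and Tewari (2010). Fast rates for data with little or no noise appear in Kohler and Krzyżak (2013) and, for uniform or grid designs, in Krieg, Novak and Sonnleitner (2022) and DeVore et al. (2025). Our density estimate contains a control variate, as do the difference estimator of Rao, Kovar and Mantel (1990), the multilevel method of Giles, Nagapetyan and Ritter (2015) and prediction-powered inference (Angelopoulos et al. (2023)). Our contributions are a sparse linear interpolation rule that is accurate down to the exponent $d/k$ for every design and stable under arbitrary errors in the data, and the matching upper and lower bounds for the density.

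We use the following notation. The positive integers $d,k$ with $2k>d$ are fixed, and
$$q=d/k\in(0,2).$$
For continuous $f:\mathbb R^d\to\mathbb R$ with square integrable weak derivatives of order $k$ let
$$
J_k^2(f)=\sum_{|\mathbf j|=k}\frac{k!}{\mathbf j!}\int|\partial^{\mathbf j}f(x)|^2dx,\qquad \|f\|_*=\max\{\|f\|_\infty,J_k(f)\}.
$$
For $r>0$ write $r=r_0+\gamma$ with $r_0\in\mathbb N_0$ and $\gamma\in(0,1]$. We call $g:\mathbb R\to\mathbb R$ $(r,C)$-smooth if $|g^{(r_0)}(y)-g^{(r_0)}(z)|\le C|y-z|^\gamma$ for all $y,z$. Positive constants $c$ may change from line to line. They never depend on $n,L,N,\sigma,\alpha$ or on the distribution of $X$.

Section 2 defines the estimates and Section 3 states the results. Section 4 applies them to special cases, and Section 5 contains the proofs.

## 2. A new method for improving a surrogate model and its density estimate

Theorem 4 in Section 5.2 assigns to every list $x_1,\dots,x_\nu\in[0,1)^d$ a $\nu\times\nu$ matrix $W$ with the following properties, where $c_1$ depends only on $d$ and $k$.

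**(W1)** The diagonal of $W$ is zero, all entries have modulus at most $c_1$, and every row and every column has at most $c_1$ nonzero entries.

**(W2)** For all $f$ with $\|f\|_*<\infty$,
$$\sum_{i=1}^\nu\Big|f(x_i)-\sum_{j=1}^\nu W_{ij}f(x_j)\Big|^q\le c_1\|f\|_*^q .$$

Given data $(x_1,z_1),\dots,(x_\nu,z_\nu)$, we define a function $\mathcal S[z_1,\dots,z_\nu]$ on $[0,1)^d$ as follows. Draw a position $\tau$ uniformly from $\{1,\dots,\nu+1\}$, once and independently of everything else. To evaluate the function at $x$, insert $x$ into the list of inputs and $0$ into the list of values, both at position $\tau$. Multiply the extended list of values by the matrix $W$ of the extended list of inputs, and return entry $\tau$. The result is linear in $z_1,\dots,z_\nu$.

Put $n'=\lfloor n/2\rfloor$ and $L'=\lfloor L/2\rfloor$. Like Kohler and Krzyżak (2021), we first fit the simulation model and then the residuals. Using the inputs that belong to the respective values, we set

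$$
\hat m_L=\mathcal S\big[(m(X_i))_{n<i\le n+L'}\big],\qquad
\hat m_n=\hat m_L+\mathcal S\big[(Y_i-\hat m_L(X_i))_{i\le n'}\big]. \tag{2.1}
$$

Next let $K$ be a continuously differentiable function that vanishes outside $[-1,1]$, with $\int K(u)du=1$ and $\int u^jK(u)du=0$ for $1\le j\le r_0$. Write $K_h(u)=K(u/h)/h$. Our density estimate is zero outside $[0,1]$, and on $[0,1]$ it is

$$
\hat g(y)=\frac1N\sum_{i=n+L+1}^{n+L+N}K_h(y-\hat m_n(X_i))
+\frac1{n-n'}\sum_{i=n'+1}^{n}\big[K_h(y-Y_i)-K_h(y-\hat m_n(X_i))\big]. \tag{2.2}
$$

The second sum removes the bias caused by replacing $Y$ by $\hat m_n(X)$.

In one range of the parameters we use a variant that also needs $m(X_1),\dots,m(X_n)$. This at most doubles the number of simulation runs. With $\tilde\Delta=\mathcal S[(Y_i-m(X_i))_{i\le n'}]$, $f_0=\hat m_L+\tilde\Delta$ and $f_1=m+\tilde\Delta$, it is defined on $[0,1]$ by

$$
\begin{aligned}
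\tilde g(y)={}&\frac1N\sum_{i=n+L+1}^{n+L+N}K_h(y-f_0(X_i))\\
&+\frac1{L-L'}\sum_{i=n+L'+1}^{n+L}\big[K_h(y-f_1(X_i))-K_h(y-f_0(X_i))\big]\\
&+\frac1{n-n'}\sum_{i=n'+1}^{n}\big[K_h(y-Y_i)-K_h(y-f_1(X_i))\big],
\end{aligned} \tag{2.3}
$$

and it is zero elsewhere.

## 3. Main results

For $\sigma,\alpha,\beta\ge0$ let $\mathcal D$ be the class of all pairs $(\mathbf P_{(X,Y)},m)$ for which there is a function $m^*$ such that:

**(A1)** $X$ takes values in $[0,1)^d$.

**(A2)** $\mathbf E|Y-m^*(X)|^2\le\sigma^2$.

**(A3)** $\|m\|_*\le\beta$.

**(A4)** $\|m^*-m\|_*\le\alpha$.

Let $\mathcal D_r$ be the subclass in which also the following holds:

**(A5)** $Y$ has an $(r,C)$-smooth density $g$ that vanishes outside $[0,1]$.

Other bounded supports are reduced to these by affine maps, which only changes constants. Kohler and Krzyżak (2021) write $\alpha_n^*$ and $\alpha_n$ for $\sigma$ and $\alpha$. They require in addition that $m^*$ is the regression function, that $Y-m^*(X)$ satisfies a third moment and an exponential moment condition, and that $\sigma,\alpha,n,L,N$ are suitably related. In all lower bounds, an estimate is any measurable function of the data and of independent randomization.

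**Theorem 1.** *There are $c_2,c_3>0$ depending only on $d$ and $k$ such that for every $p\in[d/k,2]$ the surrogate (2.1) satisfies*

$$
\sup_{\mathcal D}\mathbf E|Y-\hat m_n(X)|^p\le c_2\Big(\sigma^p+\frac{\alpha^p}{n}+\frac{\beta^p}{L}\Big), \tag{3.1}
$$

*while every estimate $\bar m$ based on (1.1) satisfies*

$$
\sup_{\mathcal D}\mathbf E|Y-\bar m(X)|^p\ge c_3\Big(\sigma^p+\frac{\alpha^p}{n}+\frac{\beta^p}{L}\Big). \tag{3.2}
$$

**Remark 1.** For $p=2$ and fixed $\beta$, this removes the logarithms from (1.2) and raises both exponents $2k/(2k+d)$ to $1$. The surrogate does not depend on $\sigma,\alpha,\beta$ or $p$.

To describe the rate for the density, let $a\ge0$ and $\nu\in\mathbb N$. For $0<\kappa\le1$ put
$$
h_\kappa(a,\nu)=\min\left\{\Big(\frac a\nu\Big)^{\frac1{r+1}},\ \Big(\frac{a^\kappa}\nu\Big)^{\frac1{r+\kappa}}\right\},
$$
and for $1<\kappa\le2$ put
$$
h_\kappa(a,\nu)=\min\left\{\nu^{-\frac1{2r+1}},\ \Big(\frac{a^\kappa}{\nu^2}\Big)^{\frac1{2r+1+\kappa}},\ \Big(\frac a\nu\Big)^{\frac1{r+2-1/\kappa}},\ \Big(\frac a{\nu^{1/\kappa}}\Big)^{\frac1{r+1}}\right\}.
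$$
Set

$$
h^*=\max\big\{h_2(\sigma\sqrt n,n),\ h_q(\alpha,n),\ h_q(1,L),\ N^{-1/(2r+1)}\big\}. \tag{3.3}
$$

The four terms account for the remainder $Y-m^*(X)$, the discrepancy $m^*-m$, the limited number of simulation runs and the Monte Carlo error. The first and third simplify to
$$
h_2(\sigma\sqrt n,n)=\min\Big\{n^{-\frac1{2r+1}},\Big(\frac{\sigma^2}n\Big)^{\frac1{2r+3}},\sigma^{\frac1{r+1}}\Big\},\qquad
h_q(1,L)=L^{-\frac{1}{r+\min\{q,\,(1+q)/2,\,r+1\}}}.
$$

**Theorem 2.** *Let $r>0$ and choose $h=h^*$. There is $c_4$ depending only on $d,k,r,C,\beta,K$ such that the following holds. If*

$$
k\ge d\qquad\text{or}\qquad L\alpha^{d/k}\ge n, \tag{3.4}
$$

*then the estimate (2.2), which uses only the data (1.1), satisfies*
$$
\sup_{\mathcal D_r}\mathbf E\int|\hat g(y)-g(y)|\,dy\le c_4\,(h^*)^r .
$$
*The estimate (2.3) satisfies the same bound without condition (3.4).*

**Theorem 3.** *There are $\beta_0=\beta_0(d,k)$, $C_0=C_0(r)$ and $c_5=c_5(d,k,r)>0$ such that for $\beta\ge\beta_0$, $C\ge C_0$, $\sigma\ge0$ and $0\le\alpha\le1$, every estimate $\bar g$ based on (1.1) and on $m(X_1),\dots,m(X_n)$ satisfies*
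$$
\sup_{\mathcal D_r}\mathbf E\int|\bar g(y)-g(y)|\,dy\ge c_5\,(h^*)^r .
$$

**Remark 2.** If the distribution of $X$ is known, $N$ can be taken arbitrarily large. Each lower bound for the first three terms of (3.3) uses a single distribution of $X$. These three terms therefore give the minimax rate in that case.

**Remark 3.** The optimality statements have the following limits. They are worst-case statements over the distribution of $X$. The lower bound for the first term of (3.3) uses remainders $Y-m^*(X)$ that are not conditionally centered, so that term may be improvable under further assumptions on the remainder. All other lower bounds, including (3.2), hold with $m^*$ equal to the regression function and $|Y-m^*(X)|\le\sigma$. If (3.4) fails, we do not determine the minimax rate for the data (1.1) alone.

**Remark 4.** The bandwidth $h^*$ depends on $\sigma$, $\alpha$ and $r$, and we do not study its data-dependent choice. The construction of $W$ has large constants and is not proposed as a numerical method.

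## 4. Application to special cases

We first compare with (1.3), under the conditions on the parameters used to derive it in Kohler and Krzyżak (2021).

**Corollary 1.** *Suppose that $\sigma\le\epsilon_n$, $(\log L/L)^{k/(2k+d)}\le\epsilon_n$ and $N\ge\epsilon_n^{-(2r+1)/(r+1)}$. Then (3.4) holds, and on $\mathcal D_r$ the estimate (2.2) with $h=h^*$ satisfies*
$$
\mathbf E\int|\hat g-g|\le c\left(\min\Big\{\sigma^{\frac r{r+1}},\Big(\frac{\sigma^2}n\Big)^{\frac r{2r+3}}\Big\}+\Big(\frac{\alpha}{n^{\min\{1,k/d\}}}\Big)^{\frac r{r+1}}+N^{-\frac r{2r+1}}\right).
$$

*Proof.* Since $L\ge n$, the second condition gives $\alpha\ge(n/L)^{k/(2k+d)}$. Hence $\alpha\ge n/L$ and $\alpha^q\ge n/L$. This yields (3.4) and, by comparing term by term, $h_q(1,L)\le h_q(\alpha,n)$. Now apply Theorem 2. $\square$

Each of the three terms is at most a constant times (1.3). The second is always smaller by a power of $n$. So is the first if $\epsilon_n\ge n^{-\rho}$ for some $\rho<r+1$. The third can be reduced without further experiments or simulation runs.

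The table shows the rates for $d=k=2$, $r=1$ and large $L,N$. A logarithmic factor in (1.3) is omitted.

| $\alpha$ | $\sigma$ | kernel estimate from $Y_1,\dots,Y_n$ | bound (1.3) | minimax rate |
|---|---|---|---|---|
| $1$ | $0$ | $n^{-1/3}$ | $n^{-1/6}$ | $n^{-1/2}$ |
| $n^{-1/2}$ | $n^{-5/6}$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-8/15}$ |
| $n^{-1/2}$ | $0$ | $n^{-1/3}$ | $n^{-5/12}$ | $n^{-3/4}$ |

For $\alpha\le1$ we always have $(h^*)^r\le n^{-r/(2r+1)}$, the rate of the ordinary kernel estimate. The first row shows that a gain is possible even when the simulation model is poor. In general, for $\sigma=0$, $\alpha=1$ and large $N$, Theorems 2 and 3 give the minimax rate
$$n^{-r/(r+\min\{q,\,(1+q)/2,\,r+1\})}.$$
It is faster than $n^{-r/(2r+1)}$ exactly when $d/k<2r+1$.

## 5. Proofs

A dyadic cube is a subset of $[0,1)^d$ of the form $\prod_{i}[j_i2^{-l},(j_i+1)2^{-l})$ with integers $j_i,l\ge0$. It has $2^d$ children, and two dyadic cubes are nested or disjoint. Let $\Pi$ be the space of polynomials on $\mathbb R^d$ of total degree less than $k$, and let $D=\dim\Pi$. In Sections 5.1.1, 5.1.2, 5.2 and 5.3, constants depend only on $d$ and $k$.

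### 5.1. Auxiliary results

#### 5.1.1. A tree of bounded degree

**Lemma 1.** *Let $z_1,\dots,z_t$ be distinct points of a dyadic cube $F$. For $i=2,\dots,t$ there are indices $\pi(i)<i$ and dyadic cubes $E_i\subseteq F$ containing $z_i$ and $z_{\pi(i)}$, such that each index occurs at most twice as $\pi(i)$ and each cube occurs at most $2^{d+1}$ times as $E_i$.*

*Proof.* For $i\ge2$ let $O_i\subseteq F$ be the smallest dyadic cube containing $z_i$ and a point with a smaller index. If $O_i=O_j$ with $j<i$, then $z_i$ and $z_j$ lie in different children of this cube, by the minimality of $O_i$. So each cube occurs at most $2^d$ times as $O_i$.

For each $j$, list as $i_1<i_2<\cdots$ those $i\ge2$ for which $j$ is the least index of a point in $O_i$. All of them exceed $j$. Put $\pi(i_1)=j$ and $E_{i_1}=O_{i_1}$. For $s\ge2$ put $\pi(i_s)=i_{s-1}$, and let $E_{i_s}$ be the larger of $O_{i_{s-1}}$ and $O_{i_s}$. These two cubes are nested because both contain $z_j$.

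An index can be the $\pi$-value only of the first element of its own list and of its successor in the list that contains it. Each $O_i$ is used only for $i$ and for the successor of $i$. $\square$

#### 5.1.2. Reproduction of polynomials

**Lemma 2.** *Let $x_i$, $i\in I$, be finitely many distinct points of a dyadic cube $F$. There is a set $I_0\subseteq I$ with $|I_0|\le c$, and for $i\in I\setminus I_0$ there are dyadic cubes $Q_i$ with $x_i\in Q_i\subseteq F$ and weights $w_{ij}\in[-1,1]$, $j\in I$, such that:*

1. *$P(x_i)=\sum_jw_{ij}P(x_j)$ for all $P\in\Pi$.*
2. *$w_{ii}=0$, and $w_{ij}=0$ if $x_j\notin Q_i$.*
3. *Each row and each column of $(w_{ij})$ has at most $c$ nonzero entries.*
4. *Each cube occurs at most $c$ times as $Q_i$.*

*Proof.* Let $P_1,\dots,P_D\in\mathbb R^I$ be the vectors of values of a basis of $\Pi$. Put $T=2^{D+1}$ and $A_0=\mathrm{Id}$. We eliminate these vectors one at a time.

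For $l=1,\dots,D$ let $v=A_{l-1}P_l$. Order $I$ so that $|v_i|$ is nonincreasing, call the first index $o_l$, and let $\pi_l$ be the map from Lemma 1 for this order. Let $U_l$ have the entry $v_i/v_{\pi_l(i)}\in[-1,1]$ at position $(i,\pi_l(i))$ for $i\ne o_l$, with $0/0=0$, and zeros elsewhere. Then $(U_lv)_i=v_i$ for $i\ne o_l$. Define
$$
B_l=\frac1T\sum_{s=1}^TU_l^s,\qquad A_l=(\mathrm{Id}-B_l)A_{l-1}.
$$

Row $i$ of $U_l^s$ has at most one nonzero entry. It has modulus at most one and lies in column $\pi_l^s(i)$, and these columns are distinct for distinct $s$. Thus $B_l$ has absolute row sums at most one and entries of modulus at most $1/T$. Every nonempty product of the $B_l$ therefore has entries of modulus at most $1/T$. As $A_D-\mathrm{Id}$ is a signed sum of $2^D-1$ such products,

$$
|(A_D-\mathrm{Id})_{ij}|\le1/2\quad\text{for all }i,j. \tag{5.1}
$$

Consider the multigraph on $I$ with edges $\{i,\pi_l(i)\}$, $l=1,\dots,D$, each carrying its cube from Lemma 1. Its degrees are at most $3D$. So the closed ball $\mathcal N_i$ of radius $DT$ around $i$ has at most $c$ elements. Row $i$ and column $i$ of $A_D$ vanish outside $\mathcal N_i$. Put $I_0=\bigcup_l\mathcal N_{o_l}$.

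If $j$ has distance at least $T$ from $o_l$, then in step $l$ we have $(U_l^sv)_j=v_j$ for all $s\le T$, so $(A_lP_l)_j=0$. The entry $(A_DP_l)_i$ is a linear combination of entries $(A_lP_l)_j$ with $j$ at distance at most $(D-1)T$ from $i$. Hence $(A_DP_l)_i=0$ for all $l$ and all $i\notin I_0$. For such $i$ set $w_{ii}=0$ and
$$w_{ij}=-(A_D)_{ij}/(A_D)_{ii}\qquad(j\ne i).$$
By (5.1) these weights lie in $[-1,1]$, and properties 1 and 3 hold.

Let $Q_i$ be a largest cube among those carried by edges with both ends in $\mathcal N_i$. These edges connect $\mathcal N_i$, and the cubes of adjacent edges intersect. So all these cubes lie in $Q_i$, which gives property 2. A given cube is carried by at most $D2^{d+1}$ edges, and it can be $Q_i$ only if $i$ is within distance $DT$ of one of them. This gives property 4. $\square$

#### 5.1.3. A bound on the correction term

For $h>0$ define $V_\kappa(h)=V_\kappa(h;a,\nu)$ by
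$$
V_\kappa(h)=
\begin{cases}
\min\left\{\dfrac a{\nu h},\ \dfrac{a^\kappa}{\nu h^\kappa}\right\},&0<\kappa\le1,\\[3mm]
\min\left\{\dfrac1{\sqrt{\nu h}},\ \dfrac{a^{\kappa/2}}{\nu h^{(1+\kappa)/2}},\ \dfrac a{\nu h^{2-1/\kappa}},\ \dfrac a{\nu^{1/\kappa}h}\right\},&1<\kappa\le2.
\end{cases}
$$
Equating each term with $h^r$ gives the corresponding term of $h_\kappa(a,\nu)$. Hence

$$
V_\kappa(h)\le h^r\ \text{ for } h\ge h_\kappa(a,\nu),\quad\text{with equality at }h=h_\kappa(a,\nu)\text{ if }a>0. \tag{5.2}
$$

**Lemma 3.** *Let $(Z,R),(Z_1,R_1),\dots$ be pairs of real random variables that are i.i.d. given a $\sigma$-field $\mathcal T$. Let $\nu'\ge\nu/2$ be an integer, let $\xi_i(y)=K_h(y-Z_i-R_i)-K_h(y-Z_i)$, and put*
$$
\mathcal E=\mathbf E\int_0^1\Big|\frac1{\nu'}\sum_{i=1}^{\nu'}\big(\xi_i(y)-\mathbf E\{\xi_i(y)\mid\mathcal T\}\big)\Big|\,dy .
$$

*(a) For $1\le p\le2$ and $0\le s\le p$, with $|R|^0=1$,*
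$$\mathcal E\le c\,(\nu h)^{1/p-1}\big(h^{-s}\mathbf E|R|^s\big)^{1/p}.$$

*(b) Let $0<\kappa\le2$. If $\mathbf E|R|^s\le c\,a^s/\nu$ for $s=\kappa$ and $s=\max\{\kappa,1\}$, then $\mathcal E\le c\,h^r$ for all positive $h\ge h_\kappa(a,\nu)$.*

*Proof.* By the assumptions on $K$,
$$\int|\xi_i(y)|^pdy\le c\,h^{1-p}\min\{1,|R_i|/h\}^p\le c\,h^{1-p}(|R_i|/h)^s.$$
The inequality of von Bahr and Esseen (1965) states that $\mathbf E|\sum_i\zeta_i|^p\le2\sum_i\mathbf E|\zeta_i|^p$ for independent centered $\zeta_i$ and $1\le p\le2$. We apply it for each $y$, conditionally on $\mathcal T$. Centering increases a $p$-th moment by a factor of at most $4$. With Jensen's inequality we obtain
$$\mathcal E^p\le8(\nu')^{1-p}\,\mathbf E\int|\xi_1(y)|^pdy,$$
and (a) follows.

By (5.2), part (b) follows from $\mathcal E\le cV_\kappa(h)$. For $\kappa\le1$, the two terms of $V_\kappa$ come from (a) with $(p,s)=(1,1)$ and $(1,\kappa)$. For $\kappa>1$, the four terms come from $(p,s)=(2,0)$, $(2,\kappa)$, $(\kappa,\kappa)$ and $(1,1)$. In the last case we use $\mathbf E|R|\le(\mathbf E|R|^\kappa)^{1/\kappa}$. $\square$

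#### 5.1.4. A family of densities that are hard to estimate

The construction is a variant of the hypercube method of Assouad (1983). Many pieces of small mass are shifted to the left or to the right, and most of them are never observed. The sums of the shifts are restricted so that the density stays smooth.

Fix $C^\infty$ densities $g_0$ and $\psi$ such that $g_0$ vanishes outside $[0,1]$, $g_0\ge1$ on $[1/4,3/4]$, $\psi$ vanishes outside $[-1,1]$, and $\psi\le1$. Let $\nu\in\mathbb N$ and $u\in(0,1]$. Let $b,M,H\in\{1,2,4,\dots\}$ satisfy $b\le M\le\nu$ and $b\le H$. Put
$$
G=\min\{M,H\},\quad t=\frac MG,\quad\eta=\frac1{16H},\quad\delta=u\eta,\quad
\varrho=\min\Big\{\frac1{16\nu},\frac{H^{-r}}{u\sqrt{MG}}\Big\}.
$$

Divide $[1/4,3/4)$ into $b$ equal intervals, called *columns*. Divide the middle half of each column into $H/b$ *bins* of length $4\eta$, and group these into $G/b$ *blocks* of $H/G$ bins each. Assign $M/b$ of the labels $1,\dots,M$ to each column in an arbitrary way, and distribute them evenly over its blocks. In total there are $G$ blocks with $t$ labels each.

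For a block $B$ define the density
$$\psi_B(y)=16G\sum_{z}\psi\big((y-z)/\eta\big),$$
where $z$ runs over the centers of the bins of $B$. The shifted densities $\psi_B^\pm(y)=\psi_B(y\mp\delta)$ are bounded by $16G$ and vanish outside the interiors of these bins. Define a random pair $(\Lambda,Z)$ with values in $\{0,\dots,M\}\times[0,1]$ by
$$
\begin{aligned}
\mathbf P\{\Lambda=l,\ Z\in dy\}&=\varrho\,\psi_B(y)\,dy\qquad\text{if $l$ is a label of $B$},\\
\mathbf P\{\Lambda=0,\ Z\in dy\}&=\Big(g_0(y)-\frac{\varrho t}2\sum_B\big(\psi_B^+(y)+\psi_B^-(y)\big)\Big)dy .
\end{aligned}
$$
The last expression is nonnegative because $16G\varrho t=16M\varrho\le1$, and the total mass is one.

For $\omega\in\{-1,1\}^M$ and $\omega_0=0$, the variable $Y=Z+\delta\omega_\Lambda$ has the density
$$
g_\omega=g_0+\varrho\sum_Bs_B\chi_B,\qquad\chi_B=\frac{\psi_B^+-\psi_B^-}2,
$$
where $s_B$ is the sum of the $\omega_l$ over the labels of $B$. Let $\Omega$ be the set of $\omega$ with $|s_B|\le4\sqrt t$ for all $B$.

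**Lemma 4.** *There is $C_0=C_0(r)$ such that $g_\omega$ is $(r,C_0)$-smooth for all $\omega\in\Omega$. Let $\bar g$ be an estimate based on i.i.d. copies $(\Lambda_i,Z_i)$, $i\in\mathbb N$, and on $\omega_{\Lambda_1},\dots,\omega_{\Lambda_{2\nu}}$. Then*

$$
\max_{\omega\in\Omega}\mathbf E\int|\bar g-g_\omega|\ge c\min\Big\{H^{-r},\ \frac u\nu\sqrt{M\min\{M,H\}}\Big\}. \tag{5.3}
$$

*Proof.* Put $v=\varrho u\sqrt{MG}=\varrho uG\sqrt t$. Then $v\le H^{-r}$, and $v$ is at least $1/16$ times the minimum in (5.3).

*First step: smoothness.* For $j\le r_0+1$ we have $\|\chi_B^{(j)}\|_\infty\le\delta\|\psi_B^{(j+1)}\|_\infty\le c\,uGH^j$. The blocks are disjoint, so for $\omega\in\Omega$ the function $f=g_\omega-g_0$ satisfies $\|f^{(j)}\|_\infty\le c\,vH^j$. Consequently
$$|f^{(r_0)}(y)-f^{(r_0)}(z)|\le c\,vH^{r_0}\min\{1,H|y-z|\}\le c\,vH^r|y-z|^\gamma\le c|y-z|^\gamma .$$

*Second step: reduction to the block sums.* Since $\psi(z\pm u)$ vanishes for $|z|>2$,
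$$
\int|\chi_B|=\frac12\int|\psi(z-u)-\psi(z+u)|\,dz\ge\frac14\int z\big(\psi(z-u)-\psi(z+u)\big)dz=\frac u2 .
$$
Let $\hat s_B$ be the smallest integer $s\in[-t,t]$ that minimizes the integral of $|\bar g-g_0-\varrho s\chi_B|$ over the bins of $B$. The triangle inequality yields

$$
\int|\bar g-g_\omega|\ge\frac{\varrho u}4\sum_B|\hat s_B-s_B|. \tag{5.4}
$$

*Third step: a single block.* Let $\omega$ be uniform on $\Omega$ and independent of everything else. The signs in different blocks are then independent. Fix $B$. The expected number of its labels among $\Lambda_1,\dots,\Lambda_{2\nu}$ is at most $2\nu\varrho t\le t/8$. So with probability at least $3/4$, the number $t'$ of its labels that do not occur there is at least $t/2$.

Condition on the $(\Lambda_i,Z_i)$, on the randomization and on the signs outside $B$, and suppose $t'\ge t/2$. Then $\hat s_B$ is a function of the observed signs in $B$.

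Assume for the moment that the signs in $B$ are independent and fair. Then $s_B-\hat s_B=s'+s''$, where $s'$ is the sum of the $t'$ unobserved signs and $s''$ is independent of $s'$. The variable $s'$ is symmetric, with second moment $t'$ and fourth moment at most $3(t')^2$. By the Paley–Zygmund inequality,
$$
\mathbf P\{|s'+s''|\ge\sqrt{t'}/2\}\ge\tfrac12\,\mathbf P\{|s'|\ge\sqrt{t'}/2\}\ge\tfrac12\cdot\tfrac9{16}\cdot\tfrac13=\tfrac3{32}.
$$
Chebyshev's inequality gives $\mathbf P\{|s_B|>4\sqrt t\}\le1/16$.

The actual distribution of the signs is the fair one conditioned on $|s_B|\le4\sqrt t$. Under it, the event $|s_B-\hat s_B|\ge\sqrt{t/8}$ therefore has probability at least $1/32$. Thus $\mathbf E|\hat s_B-s_B|\ge c\sqrt t$. By (5.4), the average risk over $\Omega$ is at least $c\varrho uG\sqrt t=cv$. $\square$

### 5.2. A general result on leave-one-out interpolation

Adaptive dyadic approximation of Sobolev functions goes back to Birman and Solomyak (1967). The summation in the last step below is the usual argument for sparse families of cubes, see Lerner and Nazarov (2019). The bound on the columns in (W1) plays the role of the lemma of Stone (1977) for nearest neighbors.

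**Theorem 4.** *There is $c_1=c_1(d,k)$ such that for every $\nu$ there is a Borel map from lists $x_1,\dots,x_\nu\in[0,1)^d$ to matrices $W$ satisfying (W1) and (W2).*

*Proof. First step: repeated points.* If several indices share a location, arrange them in a cycle and give each the weight one on its successor. These rows have error zero. Removing all such indices, we may assume that the points are distinct.

*Second step: full cubes.* Choose two disjoint sets of $D$ nodes in $(0,1)^d$, on each of which interpolation from $\Pi$ is uniquely solvable. By continuity there is an integer $\ell=\ell(d,k)\ge1$ with the following two properties. The $2D$ nodes lie in distinct dyadic cubes of side $2^{-\ell}$. If the nodes of either set are moved arbitrarily within these cubes, interpolation remains uniquely solvable, with Lagrange polynomials bounded by $c$ on $[0,1)^d$.

The *cells* of a dyadic cube are its descendants of generation $\ell$. A cube is *empty* if it contains none of the points, and *full* if none of its cells is empty.

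Suppose that one point is chosen as representative in each cell of a full cube $F$, and let $x_i\in F$. After scaling, one of the two families of $D$ cells avoids the cell of $x_i$. Hence for all $P\in\Pi$, the value $P(x_i)$ is one fixed linear combination of the values of $P$ at $D$ representatives other than $x_i$, with coefficients bounded by $c$.

*Third step: choice of representatives.* Fix an order of the children of each dyadic cube. This orders the points lexicographically, so that the points of any dyadic cube are consecutive.

If a dyadic cube $S$ contains exactly one point, that point represents it. If it contains more, let $S'$ be the smallest dyadic cube containing all of them. Then $S'$ has at least two nonempty children, and we let the first point $x$ of the last nonempty child represent $S$. In this case $S'$ is the smallest dyadic cube containing $x$ and its predecessor, so $x$ determines $S'$.

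The cubes represented by a given point thus form at most two chains, each consisting of all dyadic cubes that contain one particular set of points and no other point. A full cube contains more points than any of its cells. So a cell of a full cube is among the $\ell$ largest cubes of its chain. Therefore each point represents at most $2\ell$ cells of full cubes.

*Fourth step: definition of $W$.* Let $F(i)$ be the smallest full cube containing $x_i$, if any full cube contains it. A smallest one exists because sufficiently small cubes contain at most one point. Group the indices according to $F(i)$, and collect those without a full cube in one extra group.

Apply Lemma 2 to each group, with the cube $F(i)$, or with $[0,1)^d$ for the extra group. This defines row $i$ of $W$ and a cube $Q_i$ for all but at most $c$ indices of each group. For a remaining index in an ordinary group, put $Q_i=F(i)$ and use the weights from the second step. The remaining indices of the extra group get zero rows. They contribute at most $c\|f\|_\infty^q$ to (W2), and we disregard them from now on.

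Property (W1) follows from Lemma 2 and the third step. Row $i$ reproduces $\Pi$ and involves only points of $Q_i$. In an ordinary group, $F(i)$ is the smallest full cube containing $Q_i$. In the extra group, no full cube contains $Q_i$. Hence $Q_i$ determines the group, and each cube occurs at most $c$ times as $Q_i$.

We break all ties by index. The construction then distinguishes countably many Borel cases, in each of which the entries of $W$ are rational functions of the points. So $W$ is Borel.

*Fifth step: each $Q_i$ contains a large empty cube.* The child of $Q_i$ containing $x_i$ is not full, so it has an empty cell. Let $Q_i^\circ$ be the largest empty dyadic cube containing this cell. Then $Q_i$ is one of the $\ell+1$ nearest ancestors of $Q_i^\circ$. Maximal empty cubes are equal or disjoint, and each cube occurs at most $c$ times as $Q_i$. Writing $|Q|$ for the volume, we get

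$$
Q_i^\circ\subseteq Q_i,\qquad|Q_i|\le c|Q_i^\circ|,\qquad\sum_i\mathbf 1_{Q_i^\circ}\le c. \tag{5.5}
$$

*Sixth step: proof of (W2).* Fix $\theta$ with $\max\{1,q\}<\theta<2$, and put $\Phi=(\sum_{|\mathbf j|=k}|\partial^{\mathbf j}f|^2)^{\theta/2}$. Since $\theta>1$ and $k\theta>d$, every cube $Q$ satisfies
$$
\inf_{P\in\Pi}\sup_{x\in Q}|f(x)-P(x)|\le c\,|Q|^{1/q}\Big(\frac1{|Q|}\int_Q\Phi\Big)^{1/\theta},
$$
see Proposition 4.3.2 in Brenner and Scott (2008). Let $\Phi^*(x)$ be the supremum of the averages of $\Phi$ over the dyadic cubes containing $x$. Polynomial reproduction, (W1) and (5.5) give
$$
\Big|f(x_i)-\sum_jW_{ij}f(x_j)\Big|^q\le c\,|Q_i|\Big(\frac1{|Q_i|}\int_{Q_i}\Phi\Big)^{q/\theta}\le c\int_{Q_i^\circ}(\Phi^*)^{q/\theta}.
$$
We sum over $i$ using (5.5). Then we apply Jensen's inequality and Doob's maximal inequality with exponent $2/\theta>1$. The sum is at most
$$
c\int_{[0,1)^d}(\Phi^*)^{q/\theta}\le c\Big(\int_{[0,1)^d}(\Phi^*)^{2/\theta}\Big)^{q/2}\le c\Big(\int\Phi^{2/\theta}\Big)^{q/2}\le c\,J_k(f)^q.\qquad\square
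$$

The standard leave-one-out argument (see Haussler, Littlestone and Warmuth (1994)) turns this into a statement about random designs.

**Corollary 2.** *Let $(X,Z),(X_1,Z_1),\dots,(X_\nu,Z_\nu)$ be i.i.d. in $[0,1)^d\times\mathbb R$, and let $q\le p\le2$. Then*

$$
\mathbf E\big|Z-\mathcal S[(Z_i)_{i\le\nu}](X)\big|^p\le c\,\mathbf E|Z|^p, \tag{5.6}
$$

$$
\mathbf E\big|f(X)-\mathcal S[(f(X_i))_{i\le\nu}](X)\big|^p\le\frac{c\,\|f\|_*^p}{\nu+1}. \tag{5.7}
$$

*Proof.* Inserting $(X,Z)$ at position $\tau$ produces an i.i.d. list of length $\nu+1$ that is independent of $\tau$. Let $\mathbf z$ be its vector of values and $W$ its matrix. Since $W$ has zero diagonal, the left-hand side of (5.6) equals
$$\frac1{\nu+1}\,\mathbf E\sum_{j=1}^{\nu+1}|(\mathbf z-W\mathbf z)_j|^p.$$
The bounds on the entries and rows give $|(W\mathbf z)_j|^p\le c\sum_{l:W_{jl}\ne0}|\mathbf z_l|^p$. The bound on the columns then shows that the sum over $j$ is at most $c\sum_l|\mathbf z_l|^p$, which proves (5.6). If $Z=f(X)$, the sum is at most $(c_1\|f\|_*^q)^{p/q}$, by (W2) and $p\ge q$. This proves (5.7). $\square$

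### 5.3. Proof of Theorem 1

*Upper bound.* Put $\varepsilon=Y-m^*(X)$, $\varepsilon_i=Y_i-m^*(X_i)$, $\Delta=m^*-m$ and $e=m-\hat m_L$. Then $Y-\hat m_L(X)=\varepsilon+\Delta(X)+e(X)$. By linearity, $Y-\hat m_n(X)=R^{(1)}+R^{(2)}+R^{(3)}$, where
$$
\begin{aligned}
R^{(1)}&=\varepsilon-\mathcal S[(\varepsilon_i)_{i\le n'}](X),\\
R^{(2)}&=\Delta(X)-\mathcal S[(\Delta(X_i))_{i\le n'}](X),\\
R^{(3)}&=e(X)-\mathcal S[(e(X_i))_{i\le n'}](X).
\end{aligned}
$$
We apply (5.6) to $R^{(1)}$, and to $R^{(3)}$ conditionally on the data and the position that define $\hat m_L$. We apply (5.7) to $R^{(2)}$ and to $e(X)$. For $q\le p\le2$ this gives

$$
\mathbf E|R^{(1)}|^p\le c\,\sigma^p,\qquad\mathbf E|R^{(2)}|^p\le c\,\frac{\alpha^p}n,\qquad\mathbf E|R^{(3)}|^p\le c\,\mathbf E|e(X)|^p\le c\,\frac{\beta^p}L, \tag{5.8}
$$

and (3.1) follows.

*Lower bound.* It suffices to treat the three terms separately. We use that $|z-a|^p+|z+a|^p\ge a^p$ for $z\in\mathbb R$ and $a\ge0$. If $X=0$, $m=m^*=0$ and $Y=\pm\sigma$ with equal probabilities, the risk is at least $\sigma^p/2$.

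Next fix a smooth function $\varphi$ with $\|\varphi\|_*\le1$, $\varphi(0)=0$ and $\varphi(x_0)>0$, where $x_0=(1/2,\dots,1/2)$. Let $X=x_0$ with probability $1/(4\nu)$ and $X=0$ otherwise, and let $Y=m^*(X)$. For $(a,\nu)=(\alpha,n)$ take $m=0$ and $m^*=\pm a\varphi$. For $(a,\nu)=(\beta,L)$ take $m=m^*=\pm a\varphi$.

In both cases at most $2\nu$ observations can depend on the sign. With probability at least $1/2$ none of their inputs equals $x_0$, and then the data agree for both signs. The risk averaged over the two signs is therefore at least $(a\varphi(x_0))^p/(16\nu)$. $\square$

### 5.4. Proof of Theorem 2

Let $\mathcal T$ be generated by the data and the random positions used in (2.1). For $y\in[0,1]$, the conditional expectations of the sums in (2.2) telescope:
$$\mathbf E\{\hat g(y)\mid\mathcal T\}=\mathbf EK_h(y-Y).$$
By Taylor's formula and (A5), this differs from $g(y)$ by at most $ch^r$. It remains to bound the deviations of the two sums from their conditional expectations.

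The conditional variance of the first sum has integral at most $\int K^2/(Nh)$. By the Cauchy–Schwarz inequality, its expected $L_1$ deviation on $[0,1]$ is at most $c(Nh)^{-1/2}\le ch^r$.

For the second sum put $Z^{(1)}=\hat m_n(X)$ and $Z^{(j+1)}=Z^{(j)}+R^{(j)}$. Then
$$
K_h(y-Y)-K_h(y-\hat m_n(X))=\sum_{j=1}^3\big[K_h(y-Z^{(j)}-R^{(j)})-K_h(y-Z^{(j)})\big].
$$
We apply Lemma 3 with $\nu=n$ and $\nu'=n-n'$ to each of the three terms, using (5.8).

- For $R^{(1)}$, part (b) applies with $\kappa=2$ and $a=\sigma\sqrt n$.
- For $R^{(2)}$, part (b) applies with $\kappa=q$ and $a=\alpha$.
- For $R^{(3)}$ and $q\le1$, part (a) with $(p,s)=(1,q)$ gives the bound $c/(Lh^q)$. This is at most $ch^r$, since $h\ge h_q(1,L)=L^{-1/(r+q)}$.
- For $R^{(3)}$ and $q>1$, condition (3.4) gives $\mathbf E|R^{(3)}|^q\le c\alpha^q/n$. So part (b) applies with $\kappa=q$ and $a=\alpha$.

As $h=h^*$, each contribution is at most $ch^r$. This proves the assertion for $\hat g$.

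For $\tilde g$, let $\mathcal T$ also contain the random position used in $\tilde\Delta$. The conditional expectation is again $\mathbf EK_h(y-Y)$, and the first sum in (2.3) is treated as above. In the second sum we have $f_1(X)-f_0(X)=e(X)$. By (5.8), Lemma 3(b) applies with $\nu=L$, $\kappa=q$ and $a=1$. In the third sum we have $Y-f_1(X)=R^{(1)}+R^{(2)}$, so only the first two of the cases above occur. Condition (3.4) is not used. $\square$

### 5.5. Proof of Theorem 3

We prove the lower bound $ch^r$ for each positive term $h$ in (3.3). All four terms are at most one. Let $H$ be the power of two with $1/h\le H<2/h$.

Fix a compactly supported $C^\infty$ function $m_0$ such that, for $x\in[0,1)^d$,
$$
m_0(x)=4x^{(1)}\ \text{ if }x^{(1)}\le\tfrac14,\qquad m_0(x)=4x^{(1)}-2\ \text{ if }\tfrac12\le x^{(1)}\le\tfrac34 .
$$
Put $\beta_0=\|m_0\|_*+1$. In every case we take $Y=Z+\delta\omega_\Lambda$ with $\omega\in\Omega$ as in Section 5.1.4, so (A5) holds by Lemma 4. In every case the data, including $m(X_1),\dots,m(X_n)$, will be functions of the observations allowed in that lemma.

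*First step: $h=N^{-1/(2r+1)}$.* Take $\nu=2N$ and $b=u=1$, and let $M$ be the largest power of two not exceeding $\nu$. Put $X=(Y/4,0,\dots,0)$ and $m=m^*=m_0$, so that $Y=m^*(X)$. There are at most $3N\le2\nu$ observations. Since $1/h\le N$, (5.3) gives the lower bound $c\min\{h^r,(Nh)^{-1/2}\}=ch^r$.

*Second step: $h=h_2(\sigma\sqrt n,n)$.* Take $\nu=n$, $b=1$ and $u=\min\{1,\sigma H\}$, and let $M$ be the largest power of two not exceeding $n$. Put $X=(Z/4,0,\dots,0)$ and $m=m^*=m_0$. Then $|Y-m^*(X)|\le\delta\le\sigma$, and only $Y_1,\dots,Y_n$ depend on $\omega$. The second term of the minimum in (5.3) is at least a constant times
$$
\min\{1,\sigma/h\}\cdot\min\{1,(nh)^{-1/2}\}=\min\{1,V_2(h;\sigma\sqrt n,n)\}=h^r,
$$
where the last equality is (5.2).

*Third step: $h=h_q(a,\nu)$ with $(a,\nu)=(\alpha,n)$ or $(a,\nu)=(1,L)$.* Put $\mu_0=(a/h)^q$ and
$$
\mu=\begin{cases}\min\{\nu,\max\{1,\mu_0\}\},&q\le1,\\ \min\{\nu,\max\{1/h,\mu_0\}\},&q>1.\end{cases}
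$$
Since $a\le1$ and $q\le d$, we have $1\le\mu\le h^{-d}$. Let $b$ be the largest power of two with $b^d\le\mu$, and put $M=b^d$. Then $b\le H$ and $2^{-d}\mu<M\le\mu\le\nu$.

Divide $[1/16,3/16)^d$ into $M$ cubes of side $1/(8b)$ with centers $z_1,\dots,z_M$. Assign the label $l$ to the column with center $4z_l^{(1)}$, so that each column receives $M/b$ labels.

If $\Lambda=l\ge1$, let $X^{(1)}=Z/4$ and let the other coordinates of $X$ be those of $z_l$. If $\Lambda=0$, let $X=(1/2+Z/4,0,\dots,0)$. In both cases $m_0(X)=Z$.

Fix a $C^\infty$ function $\phi$ that is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. Define
$$\Delta_\omega(x)=\delta\sum_{l=1}^M\omega_l\,\phi\big(8b(x-z_l)\big).$$
If $\Lambda\ge1$, then $Z$ lies in the middle half of its column. If $\Lambda=0$, then $X$ lies outside all $M$ cubes. Hence $\Delta_\omega(X)=\delta\omega_\Lambda$.

The summands have disjoint supports, so $J_k^2(\Delta_\omega)=\delta^2M(8b)^{2k-d}J_k^2(\phi)$. Thus $\|\Delta_\omega\|_*\le c_6\delta M^{1/q}$ for some $c_6=c_6(d,k)\ge1$. We choose
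$$u=c_6^{-1}\min\{1,aHM^{-1/q}\},$$
which ensures $\|\Delta_\omega\|_*\le a$.

Put $m^*=m_0+\Delta_\omega$, so that $Y=m^*(X)$. For $(a,\nu)=(\alpha,n)$ take $m=m_0$, and for $(a,\nu)=(1,L)$ take $m=m^*$. Then (A1)–(A4) hold, and only observations with index at most $2\nu$ depend on $\omega$. By (5.3), the maximal risk is at least $c\min\{h^r,\Gamma\}$, where
$$
\Gamma=\frac1\nu\sqrt{\mu\min\{\mu,1/h\}}\cdot\min\{1,(\mu_0/\mu)^{1/q}\}.
$$

It remains to show that $\Gamma\ge\min\{1,V_q(h;a,\nu)\}$, since this minimum equals $h^r$ by (5.2).

If $q\le1$, then $\mu\le1/h$. So $\Gamma$ equals $a/(\nu h)$ for $\mu_0\le1$, equals $a^q/(\nu h^q)$ for $1\le\mu_0\le\nu$, and equals $1$ for $\mu_0\ge\nu$.

If $q>1$, there are three cases.

- If $1/h\le\mu_0\le\nu$, then $\mu=\mu_0$ and $\Gamma=a^{q/2}/(\nu h^{(1+q)/2})$.
- If $\mu_0\le1/h\le\nu$, then $\mu=1/h$ and $\Gamma=a/(\nu h^{2-1/q})$.
- If $\nu\le\max\{1/h,\mu_0\}$, then $\mu=\nu$ and $\Gamma=\min\{1,(\nu h)^{-1/2}\}\cdot\min\{1,a/(\nu^{1/q}h)\}$, where at least one factor equals one.

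In every case $\Gamma$ is either $1$ or one of the terms defining $V_q(h;a,\nu)$. $\square$
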